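# Convergence of a class of LS-type conjugate gradient methods: a short proof and the exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. Liu (2013) announced global convergence, under the strong Wolfe line search, of all conjugate gradient methods with $|\beta_k|\le t_k|\beta_k^{LS}|$. The factor $t_k$ depends on a parameter $u\in(0,1/2)$ and on the curvature constant $\sigma$. We show that this statement is false in its full generality, and we prove corrected statements for functions with a bounded level set and a Lipschitz gradient. If $\beta_k\ge0$, or more generally if an inequality used without justification in the original argument holds, then $\liminf\|g_k\|=0$ for all $u$ and $\sigma$. The proof replaces the usual estimates over blocks of iterations by a one-step potential inequality. With no further restriction on $\beta_k$, convergence is guaranteed if and only if $u\le\sigma/(1+\sigma)$. Above this threshold we construct a $C^\infty$ counterexample in two variables.

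*Keywords:* Unconstrained optimization; Conjugate gradient method; Strong Wolfe line search; Global convergence; Counterexample

## 1. Introduction

In [1], Liu studies a class of methods built on the LS method of Liu and Storey [2]. This note gives a short convergence proof for that class and determines where the convergence claim of [1] needs correction.

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. To minimize $f$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. Write

$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad D_k=-g_k^Td_k.$$

The strong Wolfe conditions, with constants $0<\delta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)-\delta\alpha_kD_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma D_k.\tag{1.4}$$

The LS parameter is $\beta_k^{LS}=g_k^Ty_{k-1}/D_{k-1}$. The class of [1] allows any $\beta_k$ with

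$$|\beta_k|\le t_k|\beta_k^{LS}|,\qquad t_k=\frac{u\|g_k\|^2}{\sigma\,(\|g_k\|^2+|g_k^Tg_{k-1}|)},\qquad 0<u<\tfrac12.\tag{1.5}$$

The claim of [1] is that every such method converges globally under Assumption (H) below. We read this in the weakest customary sense, $\liminf\|g_k\|=0$. The copy of [1] available to us ends within the proof of its Lemma 2.3, so we take the claim from its abstract and the hypotheses of its Section 2.

**This claim cannot be proved at full strength, because it is false.** Put

$$\lambda_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|},$$

which is called $\delta_k$ in [1]. The argument there passes from $1+\lambda_k\ne0$ to a uniform bound $|1+\lambda_k|\ge\rho>0$, numbered (2.6) in [1]. This step is invalid. Whenever $u>\sigma/(1+\sigma)$, our example has $\lambda_k\to-1$ and $\|g_k\|\to1$. We prove convergence in the remaining range of $u$, and also for every $u$ when that uniform bound holds.

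The standard convergence proof for $\beta_k\ge0$ is due to Gilbert and Nocedal [3]. It shows that the changes in the normalized directions are square summable, counts long steps in blocks of iterations, and then contradicts the boundedness of the iterates. Hager and Zhang [4] instead bound the total step length in each block and estimate products of the $\beta_k$ by the arithmetic–geometric mean inequality. These are the simplest proofs known to us. We keep their underlying idea, that long directions turn slowly and can keep growing only through long steps. Our simplification is to express it by the single quantity

$$\ln\|d_k\|-C\,x_k^Td_k/\|d_k\|.$$

No blocks, counting, product estimates or summability of the direction changes are then needed. For the range $u\le\sigma/(1+\sigma)$ we use the recursion of Dai and Yuan [5].

Negative values of $\beta_k$ are a known source of failure. Powell [6] gave nonconvergent examples for the Polak–Ribière–Polyak method, and Dai et al. [7] showed that the restriction $\beta_k\ge0$ cannot in general be relaxed for methods of that type. Dai [8] gave a related example for BFGS. Recently Diao [9] treated a class containing the BFGS and Hestenes–Stiefel methods for arbitrary Wolfe constants, with unbounded iterates. Like these authors, we prescribe the iterates first and fit a function afterwards. Our example has bounded level sets and reaches the exact threshold for (1.5).

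Section 2 contains the convergence proof and Section 3 the counterexample. Neither relies on a result from [1] or from the other references.

## 2. The main results

We consider infinite runs with $g_k\ne0$ for all $k$, under the hypothesis of [1].

**Assumption (H).**

(i) The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

(ii) The gradient $g$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\Omega$.

Thus $\Omega$ is compact, $f$ is bounded below, and $\|g\|\le\gamma$ on $\Omega$ for some $\gamma$. When $D_{k-1}>0$, condition (1.5) is the same as

$$|\beta_k|D_{k-1}\le\frac u\sigma\,\theta_k\|g_k\|^2,\qquad \theta_k=\frac{\bigl|\,\|g_k\|^2-g_k^Tg_{k-1}\bigr|}{\|g_k\|^2+|g_k^Tg_{k-1}|}\le1.\tag{2.1}$$

The first lemma collects the descent estimate of [1] and the Zoutendijk condition [10], with their usual proofs.

**Lemma 2.1.** *Under Assumption (H) and* (1.1)–(1.5), *all iterates lie in $\Omega$, and*

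$$D_k\ge(1-u)\|g_k\|^2,\qquad \sum_{k\ge1}\frac{D_k^2}{\|d_k\|^2}<\infty.\tag{2.2}$$

**Proof.** We have $D_1=\|g_1\|^2$. If $D_{k-1}>0$, then (1.2), (1.4) and (2.1) give

$$D_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge\|g_k\|^2-\sigma|\beta_k|D_{k-1}\ge(1-u)\|g_k\|^2.$$

The first inequality follows by induction, and (1.3) keeps the iterates in $\Omega$. By (1.4), $(1-\sigma)D_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. Hence

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}{L}\,\frac{D_k^2}{\|d_k\|^2}.$$

Summing over $k$ completes the proof. ∎

The next lemma replaces the block arguments. It involves neither an objective function nor a line search.

**Lemma 2.2.** *Let $\{x_k\}$ and $\{g_k\}$ be bounded sequences satisfying* (1.1)–(1.2), *with $\alpha_k>0$ and $d_k\ne0$. Suppose that no subsequence of $\{\lambda_k\}$ tends to $-1$, and that*

$$|\beta_k|\le q+C\|s_{k-1}\|\qquad(k\ge2)\tag{2.3}$$

*for constants $q<1$ and $C\ge0$. Then $\|d_k\|$ does not tend to infinity.*

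**Proof.** Suppose $\|d_k\|\to\infty$, and put $v_k=d_k/\|d_k\|$. By (1.2),

$$v_k-\lambda_kv_{k-1}=-g_k/\|d_k\|\to0.$$

Since the $v_k$ are unit vectors, $|\lambda_k|\to1$. The hypothesis on $\lambda_k$ then gives $\lambda_k\to1$. Therefore $v_k-v_{k-1}\to0$, and $\beta_k>0$ for large $k$.

Let $\Phi_k=\ln\|d_k\|-Cx_k^Tv_k$. Using $s_{k-1}^Tv_{k-1}=\|s_{k-1}\|$, the inequality $\ln\beta_k\le\beta_k-1$, and (2.3), we obtain for large $k$

$$\Phi_k-\Phi_{k-1}=\bigl(\ln\beta_k-C\|s_{k-1}\|\bigr)-\ln\lambda_k-Cx_k^T(v_k-v_{k-1})\le q-1+o(1).$$

So $\Phi_k\to-\infty$. But $\Phi_k\ge\ln\|d_k\|-C\|x_k\|\to+\infty$, a contradiction. ∎

**Theorem 2.1.** *Let Assumption (H) and* (1.1)–(1.5) *hold. Suppose also that at least one of the following holds:*

*(a) no subsequence of $\{\lambda_k\}$ tends to $-1$, as is the case when $\beta_k\ge0$ for all large $k$;*

*(b) $u\le\sigma/(1+\sigma)$.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

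**Proof.** Otherwise there is $r>0$ with $\|g_k\|\ge r$ for all $k$, and so $D_k\ge(1-u)r^2$.

(a) The series in (2.2) converges, so $\|d_k\|\to\infty$. Since $t_k\le u/\sigma$,

$$|\beta_k|\le\frac u\sigma\,\frac{\|g_k\|\,\|y_{k-1}\|}{D_{k-1}}\le\frac{u\gamma L}{\sigma(1-u)r^2}\,\|s_{k-1}\|.$$

This contradicts Lemma 2.2 with $q=0$.

(b) Here $u/\sigma\le1-u$, so (2.1) and (2.2) give $|\beta_k|D_{k-1}\le D_k$. Squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2D_k-\|g_k\|^2\le\beta_k^2\|d_{k-1}\|^2+\frac{D_k^2}{\|g_k\|^2}.$$

Dividing by $D_k^2$, we get

$$\frac{\|d_k\|^2}{D_k^2}\le\frac{\|d_{k-1}\|^2}{D_{k-1}^2}+\frac1{r^2}.$$

As $\|d_1\|^2/D_1^2\le1/r^2$, it follows that $D_k^2/\|d_k\|^2\ge r^2/k$. This contradicts (2.2). ∎

**Remark 2.1.** Condition (a) is exactly inequality (2.6) of [1], required only for large $k$. It can be enforced by replacing $\beta_k$ with $\max\{\beta_k,0\}$, which preserves (1.5). A milder truncation in the style of [4], namely $\beta_k\|d_{k-1}\|\ge-\eta$ for a constant $\eta\ge0$, also ensures convergence. Indeed, a nonconvergent run would have $\|d_k\|\to\infty$ and $\lambda_k\ge-\eta/\|d_k\|$, so (a) would hold.

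**Remark 2.2.** Lemma 2.2 also proves the general theorem of Gilbert and Nocedal [3, Theorem 4.3]. That theorem assumes (H), iterates in $\Omega$, $\beta_k\ge0$, sufficient descent, the Zoutendijk condition and Property (∗). In a nonconvergent run, sufficient descent and the Zoutendijk condition give $\|d_k\|\to\infty$. Property (∗) supplies $B>1$ and $\ell>0$ such that $|\beta_k|\le B$ always, and $|\beta_k|\le1/(2B)$ when $\|s_{k-1}\|\le\ell$. Hence (2.3) holds with $q=1/2$ and $C=B/\ell$, and the lemma gives a contradiction.

## 3. A specific nonconvergent method

We now show that the bound in Theorem 2.1(b) cannot be improved.

**Theorem 3.1.** *Let $0<\delta<\sigma<1$ and $\sigma/(1+\sigma)<u<1/2$. There exist $f\in C^\infty(R^2)$, with bounded level sets and globally Lipschitz gradient, and a run satisfying* (1.1)–(1.5) *for which $\|g_k\|\to1$.*

**Proof.** For convenience, the run is indexed by $k\ge N$ instead of $k\ge1$, with $N\ge2$ chosen below.

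*Step 1: model directions and gradients.* Since $1/(1+\sigma)<u/\sigma$, continuity allows us to choose $b>1$ and $\tau\in(0,\sigma)$ such that

$$bD<\frac u\sigma,\qquad\text{where } D=\frac1{1+\tau b}.$$

Put

$$Z=\frac1{b-1},\qquad c=D+Z,\qquad X_k=b^k-\frac{c\,b^{-k}}{b^2-1},$$

and define

$$p_k=(-1)^k(X_k,\,Z)^T,\qquad h_k=(-1)^k(-cb^{-k},\,1)^T,\qquad P_k=-h_k^Tp_k.$$

The identities $X_k=bX_{k-1}+cb^{-k}$ and $Z=bZ-1$ give

$$p_k=-h_k-b\,p_{k-1}.\tag{3.1}$$

Moreover $h_k^Th_{k-1}<0$, $\|h_k\|\to1$, $\|p_k\|\to\infty$, and

$$P_k\to c-Z=D,\qquad h_k^Tp_{k-1}\to\frac cb-Z=\frac{D-1}{b}=-\tau D.\tag{3.2}$$

*Step 2: a steepest descent start.* Take $N$ so large that $X_k>0$ and $P_k>0$ for all $k\ge N$. Let $\varepsilon=P_N/\|p_N\|^2$, and set

$$d_N=-g_N=\varepsilon p_N,\qquad\beta_{N+1}=-b/\varepsilon,$$

$$d_k=p_k,\quad g_k=h_k\quad(k>N),\qquad\beta_k=-b\quad(k>N+1).$$

By (3.1), the recursion (1.2) holds. We have $D_N=\varepsilon P_N$ and $D_k=P_k$ for $k>N$. The factor $\varepsilon$ cancels in (1.4) and (2.1), so these conditions become

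$$|h_k^Tp_{k-1}|\le\sigma P_{k-1},\qquad bP_{k-1}\le\frac u\sigma\,\theta_k\|h_k\|^2\qquad(k>N).\tag{3.3}$$

For $k>N+1$ we have $\theta_k=1$, because $h_k^Th_{k-1}<0$. Also $\theta_{N+1}\to1$ as $N\to\infty$, because $\|g_N\|=P_N/\|p_N\|\to0$. By (3.2) and the strict inequalities $\tau<\sigma$ and $bD<u/\sigma$, all of (3.3) holds once $N$ is large enough. Fix such an $N$.

*Step 3: iterates and function values.* For $k\ge N$ put

$$a_k=\frac1{X_k}\Bigl(2+\frac1k+\frac1{k+1}\Bigr)=O(b^{-k}),$$

and define $x_k=(\xi_k,z_k)^T$ and $f_k$ by

$$\xi_k=-(-1)^k\Bigl(1+\frac1k\Bigr),\qquad z_k=-Z\sum_{j\ge k}(-1)^ja_j,\qquad f_k=\sum_{j\ge k}a_jP_j.$$

Then $z_k$ and $f_k$ are $O(b^{-k})$, and $x_{k+1}=x_k+a_kp_k$. So (1.1) holds with $\alpha_N=a_N/\varepsilon$ and $\alpha_k=a_k$ for $k>N$. Furthermore,

$$f_{k+1}=f_k-\alpha_kD_k.$$

This gives (1.3) for any function with $f(x_k)=f_k$. It remains to find a suitable $f$ with these values and with gradients $g_k$.

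*Step 4: the objective function.* Choose $\psi\in C^\infty(R)$ equal to $1$ on $(-\infty,-1]$ and to $-1$ on $[1,\infty)$. Let $F(\xi,z)=z\psi(\xi)$. Then $F(x_k)=(-1)^kz_k$ and $\nabla F(x_k)=(0,(-1)^k)^T$. Hence the errors

$$A_k=f_k-F(x_k),\qquad B_k=g_k-\nabla F(x_k)$$

are $O(b^{-k})$. The points are much farther apart than this: for $j\ne k$,

$$\|x_j-x_k\|\ge|\xi_j-\xi_k|\ge\frac1k-\frac1{k+2}\ge\frac1{k^2}.$$

Take $\varphi\in C^\infty(R^2)$ equal to $1$ near the origin, with compact support in the open unit disk, and put

$$\tilde f(x)=F(x)+\sum_{k\ge N}\varphi\bigl(k^2(x-x_k)\bigr)\bigl(A_k+B_k^T(x-x_k)\bigr).$$

For each $m\ge0$, the derivatives of order $m$ of the $k$th term are $O(k^{2m}b^{-k})$, uniformly in $x$. Thus $\tilde f\in C^\infty(R^2)$, and the series can be differentiated termwise. The $k$th term vanishes near every $x_j$ with $j\ne k$. Therefore $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

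Finally, let $\chi$ be a smooth compactly supported function equal to $1$ on an open disk containing the bounded sequence $\{x_k\}$, and set

$$f(x)=\chi(x)\tilde f(x)+(1-\chi(x))\|x\|^2.$$

This function has the required values and gradients at the $x_k$. It equals $\|x\|^2$ outside a compact set, so its level sets and its Hessian are bounded. Conditions (1.1)–(1.5) all hold, and $\|g_k\|=\|h_k\|\to1$. ∎

Theorems 2.1(b) and 3.1 together give the exact range of validity.

**Corollary 3.1.** *Fix $n\ge2$, $0<\delta<\sigma<1$ and $0<u<1/2$. The conclusion $\liminf\|g_k\|=0$ holds for every function on $R^n$ and every run satisfying Assumption (H) and* (1.1)–(1.5) *if and only if $u\le\sigma/(1+\sigma)$.*

**Proof.** Sufficiency is Theorem 2.1(b). For necessity, add the squares of $n-2$ further variables to the function of Theorem 3.1, and start those variables at zero. ∎

**Remark 3.1.** The failing range is nonempty for every $\sigma\in(0,1)$. For $\sigma=0.1$ it is $1/11<u<1/2$. In the example, $\inf_k\|g_k\|>0$, $\lambda_k\to-1$ and $\|v_k-v_{k-1}\|\to2$. It therefore also refutes Lemma 2.3 of [1], which asserts that $\sum\|v_k-v_{k-1}\|^2<\infty$ in this situation.

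**Remark 3.2.** The example takes $\beta_k$ opposite in sign to $\beta_k^{LS}$, which (1.5) permits. It refutes the statement about the whole class, but it does not show that a particular formula within the class fails. We make no claim about the specific method or the numerical results in Section 3 of [1].
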